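# A Threshold at Four Hankel Singular Values for Weighted Joint Sensor and Actuator Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siami and Jadbabaie showed that $O(n/\epsilon^2)$ weighted sensor and actuator activations preserve all Hankel singular values of an $n$-state linear system up to relative error $\epsilon$. We ask how much can be saved when only the $\ell$ largest values are prescribed and arbitrary nonnegative gains are allowed. For $\ell\le3$, the total number of activations can be made independent of $n$: two of each kind suffice for $\ell=2$, and $\mathrm{poly}(1/\epsilon)$ suffice for $\ell=3$. For every $\ell\ge4$ and every $\epsilon$ below an absolute constant, the worst-case number is $\Theta(\min\{n/\epsilon^2,n^2\})$. Hence four values are, up to a constant factor, as expensive as all $n$ in the worst case. The position of this threshold depends on joint design. If all sensors stay active with unit gain, three values can already require $\Omega(n)$ actuator activations.

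**Keywords:** Sparse sensor and actuator scheduling; Hankel singular values; lower bounds; diagonal scaling.

## 1 Introduction

Large networked systems offer many more measurements and control channels than one can afford to use. Selecting the fewest inputs that keep a system controllable is NP-hard (Olshevsky, 2014), but time-varying schedules with adjustable gains admit strong guarantees (Siami, Olshevsky and Jadbabaie, 2018). See Ballotta et al. (2026) for a survey.

Siami and Jadbabaie (2020) studied joint sensor and actuator (S/A) schedules. They sparsify the two Gramians separately, using the method of Batson, Spielman and Srivastava (2012), and thereby preserve every Hankel singular value with $O(n/\epsilon^2)$ activations. The average number of activations per step is constant because the horizon is at least $n$. The total still grows with $n$.

This growth is unavoidable when all $n$ values are prescribed, because the rank must be kept. Sharper lower bounds are known for approximating an entire Gramian or Laplacian (Batson et al., 2012; Srivastava and Trevisan, 2018). Bartel (2026) showed that the worst-case cost of that task is $\Theta(\min\{n/\epsilon^2,n^2\})$. These arguments use control of the whole spectrum, with gains on one side only.

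In many uses, such as the Hankel norm or low-order model reduction, only the leading singular values matter, and then rank is no obstruction. Known dimension-free upper bounds for this situation depend on the stable rank (Cohen, Nelson and Woodruff, 2016; Friedland and Youssef, 2016) or allow additive error (Swartworth and Woodruff, 2024). They leave open whether a fixed number of values can always be matched in relative error with a fixed budget.

In this paper, we answer this question for every number $\ell$ of leading values. For $\epsilon$ below an absolute constant, the worst-case budgets are as follows.

| Values preserved | Activations of each kind over the whole horizon |
|---|---|
| $\ell=1,2$ | exactly $\ell$ |
| $\ell=3$ | at most $\mathrm{poly}(1/\epsilon)$, independent of $n$ |
| $4\le\ell\le n$ | $\Theta(\min\{n/\epsilon^2,n^2\})$ |

Our main result is the lower bound in the last row. It reaches the order of Bartel's bound from four scalar constraints, even though gains may be chosen freely on both sides. In particular, for small $\epsilon\ge n^{-1/2}$, the budget of Siami and Jadbabaie stays optimal up to a constant after all but four of their $n$ requirements are dropped. The hard systems are stable and have $n$ outputs and $\Theta(n^2)$ inputs. The other rows show that four cannot be replaced by three.

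## 2 Preliminaries and Definitions

### 2.1 Mathematical Notations

All matrices are real. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $c$ denotes positive absolute constants that may change from line to line.

We write $D_x=\operatorname{diag}(x)$. A *scaling* of $H$ is a matrix $D_xHD_y$ with $x,y\ge0$. It is a *row scaling* if $D_y=I$ and a *column scaling* if $D_x=I$. When we count the rows or columns of a scaling, we count those with nonzero gain.

The angle between the lines spanned by $u$ and $v$ is $\angle(u,v)\in[0,\pi/2]$. The *correlations* of a matrix $G\succeq0$ with positive diagonal are $G_{ij}/\sqrt{G_{ii}G_{jj}}$ for $i\ne j$. A $3\times3$ matrix $G\succeq0$ is *frustrated* if $G_{12}G_{23}G_{31}<0$.

### 2.2 Linear Systems, Schedules and Hankel Matrices

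Consider a minimal $n$-state system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),$$
and a horizon $t\ge n$. Let $\mathcal R=[B\ AB\ \cdots\ A^{t-1}B]$, and let $\mathcal O$ be the stack of $C,CA,\dots,CA^{t-1}$. The Hankel matrix $\mathcal H=\mathcal O\mathcal R$ has rank $n$. Its rows are indexed by sensor–time pairs and its columns by actuator–time pairs.

A *weighted schedule* assigns nonnegative gains $\mathfrak s$ and $\mathfrak a$ to these pairs. Its Gramians and Hankel matrix are
$$\mathcal P_s=\mathcal RD_{\mathfrak a}^2\mathcal R^\top,\qquad \mathcal Q_s=\mathcal O^\top D_{\mathfrak s}^2\mathcal O,\qquad \mathcal H_s=D_{\mathfrak s}\mathcal HD_{\mathfrak a}.$$
The numbers $\sigma_j(\mathcal H_s)^2$, $j\le n$, are the eigenvalues of $\mathcal P_s\mathcal Q_s$. The numbers of *activations*, that is, of nonzero gains, are $\kappa_{\rm s}$ and $\kappa_{\rm a}$.

**Remark 1.** For a matrix $H$ with $n$ rows and rank $n$, let $\Sigma(H)$ be the stable minimal system with $A=\frac12I$, $B=H$ and $C=I$. Every schedule for it has $\mathcal Q_s=D_x^2$ and $\mathcal P_s=HD_y^2H^\top$, where $x$ and $y$ have at most $\kappa_{\rm s}$ and $\kappa_{\rm a}$ nonzero entries. For the full schedule, $x$ and $y$ are constant vectors. After dividing by a common constant, scheduling $\Sigma(H)$ is therefore the same as scaling $H$, for every $t$.

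### 2.3 Known Results

We use the following facts.

**(F1)** (Carathéodory.) A matrix $H$ of rank $n$ has a column scaling $H'$ with at most $n(n+1)/2$ columns and $H'H'^\top=HH^\top$.

**(F2)** (Batson et al., 2012.) For $0<\eta<1$, a matrix $H$ of rank $n$ has a column scaling $H'$ with $O(n/\eta^2)$ columns and $e^{-\eta}HH^\top\preceq H'H'^\top\preceq e^{\eta}HH^\top$.

**(F3)** (Cohen et al., 2016, Section 4.) Let $\|F\|\le1$, $\|F\|_F^2\le d$, $d\ge1$ and $0<\eta<1/2$. Then some row scaling $F'$ with $O(d/\eta^2)$ rows satisfies $\|F'^\top F'-F^\top F\|\le\eta$.

**(F4)** (Hopf, 1963; see Eveson and Nussbaum, 1995.) Let $G$ be square with positive entries, and let $\Theta=\max G_{ik}G_{jl}/(G_{il}G_{jk})$. Every eigenvalue other than the simple Perron root $\lambda_1$ has modulus at most $\lambda_1(\sqrt\Theta-1)/(\sqrt\Theta+1)$.

**(F5)** (Rudelson and Vershynin, 2013, Theorem 2.1.) For a fixed matrix $F$ and a vector $\xi$ of independent uniform signs,
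$$\Pr\big(\,\big|\|F\xi\|-\|F\|_F\big|>u\,\big)\le2e^{-cu^2/\|F\|^2}.$$

**(F6)** (Vershynin, 2012, Theorem 5.39.) For $N\ge r$, all $r$ singular values of a uniformly random $r\times N$ sign matrix are $\sqrt N+O(\sqrt r)$, with probability at least $1-2e^{-cr}$.

## 3 Matrix Scaling and Sparsification

Throughout this section, $\eta>0$ is smaller than a suitable absolute constant.

### 3.1 Heavy and Light Tails

The first lemma is an elementary relative of restricted invertibility (Bourgain and Tzafriri, 1987). The second is a standard regularized use of (F3).

**Lemma 1.** Suppose that vectors $e_i$ satisfy $\sum e_ie_i^\top\preceq\mu I$ and $\sum\|e_i\|^2>(\ell-1)\mu/\eta^2$. Then some $\ell$ nonzero vectors among them have pairwise $\cos\angle\le\eta$.

**Proof.** For any $z\ne0$, the vectors with $\cos\angle(e_i,z)>\eta$ have total squared length at most $\mu/\eta^2$. Pick a nonzero vector $z$ from the family, delete these vectors, and repeat. The family is not exhausted before $\ell$ picks. ∎

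**Lemma 2.** Suppose that $\sigma_\ell(H)>0$ and $\sum_{j>\ell}\sigma_j(H)^2\le d\,\sigma_\ell(H)^2$, where $d\ge\ell$. Then some scaling with $O(d/\eta^3)$ rows and columns preserves $\sigma_1,\dots,\sigma_\ell$ up to factors $1+O(\eta)$.

**Proof.** Put $\mu=\sigma_\ell(H)^2$. The matrix $F=H(H^\top H+\mu I)^{-1/2}$ has $\|F\|\le1$ and $\|F\|_F^2\le2d$. By (F3), there is a row scaling $H'$ with $O(d/\eta^2)$ rows such that
$$|\sigma_j(H')^2-\sigma_j(H)^2|\le\eta\,(\sigma_j(H)^2+\mu)\quad\text{for all }j.$$
Since $H'$ has rank $O(d/\eta^2)$, it satisfies the hypothesis with $O(d/\eta)$ in place of $d$. Repeat the step for $H'^\top$. ∎

### 3.2 Making Rows Nearly Orthogonal

**Lemma 3.** Let $H$ have rank at least two. Put $\rho=\sigma_2^2/\sigma_1^2$ and $\phi=\arccos\frac{1-\rho}{1+\rho}$. At least one of the following holds.

(a) Two nonzero rows make an angle of at least $\phi$.

(b) $\rho>1/6$, and some three rows have a frustrated Gram matrix.

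Any two rows as in (a) can be scaled to form a matrix with singular values exactly $\sigma_1,\sigma_2$, with a prescribed one of them at least as long as the other.

**Proof.** Two rows as in (a), scaled to equal length, have squared singular value ratio at least $\rho$. Shrinking either row lowers the ratio continuously to zero. This proves the last statement.

Suppose that (a) fails, and discard the zero rows. No two rows are orthogonal, so we may change signs to give every row a positive inner product with the first row $h_1$. Sign changes affect neither singular values nor frustration.

If all inner products were now positive, with smallest cosine $\omega>\cos\phi$, then $HH^\top$ would have $\Theta\le\omega^{-2}$. By (F4), $\rho\le(1-\omega)/(1+\omega)<\rho$, which is impossible. Hence $\langle h_2,h_3\rangle<0$ for some rows, and $h_1,h_2,h_3$ are frustrated. Both $h_2$ and $h_3$ are within angle $\phi$ of $h_1$. Thus $\phi>\pi/4$ and $\rho=\tan^2(\phi/2)>1/6$. ∎

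**Lemma 4.** Let $R$ have three rows, and let $G=RR^\top$.

(a) Suppose that $G$ is frustrated and $x$ is a nonzero column of $R$. There is $s\ge0$, with $sx_i^2=O(\eta^{-4})G_{ii}$ for all $i$, such that multiplying this column by $\sqrt{1+s}$ gives two rows with $\cos\angle\le\eta$.

(b) Suppose that $G\succ0$ and $G^{-1}$ is frustrated. Then some column scaling has a Gram matrix $G'$ such that $0\prec G'\preceq G$, some correlation of $G'^{-1}$ has modulus at most $\eta$, and $(G'^{-1})_{ii}=O(\eta^{-4})(G^{-1})_{ii}$ for all $i$.

**Proof.** Consider any path
$$K(s)=sxx^\top+E(s),\qquad E(0)=K,\qquad K\preceq E(s)\preceq5K,\tag{1}$$
where $K$ is frustrated, $x\ne0$ and $E$ is continuous. We claim that $K(s)$ has a correlation of modulus at most $\eta$ for some $s\ge0$ with $sx_i^2=O(\eta^{-4})K_{ii}$ for all $i$.

By a diagonal congruence, a permutation and a rescaling of $s$, assume that $K_{ii}=1$ and $1=|x_1|\ge|x_2|\ge|x_3|$. The entries of $E(s)$ then have modulus at most $5$.

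If $|x_3|\le\eta^2/20$, take $s=100/\eta^2$. The $(1,3)$ correlation has modulus at most $(s|x_3|+5)/\sqrt s\le\eta$.

Otherwise, at $s=6/x_3^2=O(\eta^{-4})$ each off-diagonal entry has the sign of $x_ix_j$, so their cyclic product is positive. It is negative at $s=0$, so some entry vanishes in between. This proves the claim.

Part (a) is the case $E(s)=K=G$.

For (b), the columns $z_j$ of $G^{-1/2}R$ satisfy $\sum z_jz_j^\top=I_3$. Fix a nonzero one. By averaging, another nonzero one has $\cos^2\angle\le1/3$ with it. Let $Y$ be the average of the orthogonal projections onto these two lines. Then $Y$ has a unit null vector $z$ and two eigenvalues in $[1/5,1]$. The matrix
$$G(s)=(1+s)^{-1}G^{1/2}(I+sY)G^{1/2}$$
is the Gram matrix of a column scaling of $R$. For $\nu\in[1/5,1]$ we have $1\le(1+s)/(1+s\nu)\le5$. Hence $G(s)^{-1}$ has the form (1) with $K=G^{-1}$ and $x=G^{-1/2}z$, and the claim gives (b). ∎

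### 3.3 Two Matrices That Resist Sparsification

The first matrix has rank three, yet its singular values cannot be reproduced without all four rows and all four columns. This forces a fourth singular value to appear when the matrix is perturbed.

**Lemma 5.** There is a $4\times4$ matrix $L$ of rank three, with all entries and all $3\times3$ minors nonzero, that has the following property. If $x,y\ge0$ and $|\sigma_j(D_xLD_y)-\sigma_j(L)|\le\eta$ for $j\le3$, then $x$ and $y$ are positive and
$$x_i/x_j=O(1),\qquad y_i/y_j=O(1),\qquad x_1y_1\ge1-O(\eta).$$

**Proof.** Let $\alpha_\pm=1\pm\sqrt2$ and
$$L_0=\begin{bmatrix}\alpha_+&\alpha_+&\alpha_-&\alpha_-\\ \alpha_-&\alpha_+&\alpha_+&\alpha_-\\ \alpha_-&\alpha_-&\alpha_+&\alpha_+\\ \alpha_+&\alpha_-&\alpha_-&\alpha_+\end{bmatrix}.$$
This circulant has singular values $4,4,4,0$. Its left and right null spaces are spanned by $(1,-1,1,-1)$, so all its $3\times3$ minors are nonzero.

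Let $x,y\ge0$ be unit vectors, and put $S=D_xL_0D_y\neq0$. Rows $i$ and $i+2$ of $L_0D_y$ have inner product $\alpha_+\alpha_-=-1$, and their squared lengths sum to $6$. Thus they have $\cos\angle\ge1/3$. However these two rows are scaled, the smaller eigenvalue of their Gram matrix is at most half the larger.

Any three rows of $S$ contain such a pair. By interlacing and Weyl's inequality,
$$\sigma_3(S)^2\le\tfrac12\sigma_1(S)^2+\|\text{row }i\text{ of }S\|^2\quad\text{for every }i.$$
The same argument applies to columns.

Let $\Omega$ be the compact set of pairs $(x,y)$ of nonnegative unit vectors with $\sigma_3(S)^2\ge\frac34\sigma_1(S)^2$. On $\Omega$, every row and column of $S$ has length between $\sigma_1(S)/2$ and $\sigma_1(S)$. Hence $x$ and $y$ are positive, with coordinate ratios at most $2\alpha_+/|\alpha_-|<12$.

We now use an exact penalty argument. The functions
$$f=\log\frac{x_1y_1}{\sigma_1(S)},\qquad g=\log\frac{\sigma_1(S)}{\sigma_3(S)}$$
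are continuous on $\Omega$ and unchanged when $x$ or $y$ is multiplied by a positive scalar. Also, $g=0$ for constant vectors. Let $(x^*,y^*)$ minimize $f+\omega g$ on $\Omega$. Then $\omega g(x^*,y^*)\le\max_\Omega f-\min_\Omega f$. Fix $\omega$ so large that $g(x^*,y^*)<\frac12\log\frac43$, and set $L=D_{x^*}L_0D_{y^*}$.

If $x,y$ satisfy the hypothesis and $\eta$ is small, the entrywise products $x\circ x^*$ and $y\circ y^*$, once normalized, form a pair in $\Omega$. This gives the ratio bounds. Minimality of $(x^*,y^*)$ gives $\log(x_1y_1)\ge-O(\eta)$. ∎

The second matrix supplies the perturbation. We write $W_{\mathcal I}$ for the rows of $W$ indexed by $\mathcal I$. In the next lemma, constants may depend on $K_0$.

**Lemma 6.** For each $K_0\ge1$ there is $c_1>0$ such that, for all large $r$ and $N=\lfloor c_1r^2\rfloor$, some $W\in\{\pm1\}^{r\times N}$ has the following properties.

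(i) All $r$ singular values of $W$ are $(1+O(r^{-1/2}))\sqrt N$.

(ii) Let $\mathcal I,\mathcal J$ be disjoint sets of $b=\lfloor r/4\rfloor$ rows. Let $w$ be a probability vector with $\kappa$ nonzero entries and $\|w\|_\infty\le K_0/r$. Then
$$\|W_{\mathcal I}D_wW_{\mathcal J}^\top\|_*\ge c\,r^{3/2}\kappa^{-1/2}-O(\sqrt r).$$

**Proof.** Choose $W$ uniformly at random. By (F6), property (i) holds with probability tending to one. The constants in the exponents below do not depend on $c_1$.

*Step 1: a lower tail bound.* Suppose that $F\ne0$ and $\|F\|_F^2\ge2s\|F\|^2$, with $s$ a large integer. Let $\Xi$ be a random sign matrix with at least $s$ columns $\xi_i$. We claim that
$$\Pr\big(\|F\Xi\|_*<s\|F\|_F/4\big)\le e^{-cs^2}.\tag{2}$$
For $i\le s$, let $\Pi_i$ project onto the orthogonal complement of $F\xi_1,\dots,F\xi_{i-1}$. Then
$$\|\Pi_iF\|_F^2\ge\|F\|_F^2-s\|F\|^2\ge\|F\|_F^2/2.$$
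By (F5), given the earlier columns, the event $\|\Pi_iF\xi_i\|<\|F\|_F/2$ has probability at most $2e^{-cs}$. It therefore occurs for at least $s/2$ indices with probability at most $2^s(2e^{-cs})^{s/2}$. Finally, $\|F\Xi\|_*\ge\sum_{i\le s}\|\Pi_iF\xi_i\|$, as one sees by pairing the columns with their Gram–Schmidt vectors. This proves (2).

*Step 2: weights on a grid.* Round $w$ up to $q_j=\lceil Nw_j\rceil/N$. Then $q$ has the same support as $w$, with $1\le\|q\|_1\le2$ and $\|q\|_\infty\le2K_0/r$. At most $\binom{3N}{N}\le8^N$ vectors $q$ can arise. Fix one of them, and fix $\mathcal I$ and $\mathcal J$.

Let $s=\lfloor r/(8K_0)\rfloor$, and obtain $\bar q$ by capping the entries of $q$ at its $2s$-th largest entry. Then $\|\bar q\|_1\ge1/2$, so $\|\bar q\|\ge1/(2\sqrt\kappa)$. Moreover, $\|\bar q\|^2\ge2s\|\bar q\|_\infty^2$.

Let $X$ consist of $s$ fixed rows of $W_{\mathcal I}$. By (2) with $F=D_{\bar q}$, we have $\|XD_{\bar q}\|_*\ge s\|\bar q\|/4$ except with probability $e^{-cr^2}$. We also have $\|XD_{\bar q}\|_F^2=s\|\bar q\|^2$. If $h$ singular values of $XD_{\bar q}$ are at least $\|\bar q\|/8$, then Cauchy–Schwarz gives $s/4\le s/8+\sqrt{hs}$. Hence $h\ge s/64$.

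The singular values of $W_{\mathcal I}D_q$ dominate those of $XD_{\bar q}$. So there is an orthogonal projection $\Pi$ of rank $h$, depending only on $W_{\mathcal I}$, such that
$$(W_{\mathcal I}D_q)^\top(W_{\mathcal I}D_q)\succeq(\|\bar q\|/8)^2\,\Pi.$$
Condition on $W_{\mathcal I}$, and apply (2) with $F=\Pi$ and $\lfloor h/2\rfloor$ in place of $s$. Except with total probability $e^{-cr^2}$,
$$\|W_{\mathcal I}D_qW_{\mathcal J}^\top\|_*\ge\tfrac18\|\bar q\|\,\|\Pi W_{\mathcal J}^\top\|_*\ge c\,r^{3/2}\kappa^{-1/2}.\tag{3}$$

*Step 3: rounding error.* Fix $z\in\{\pm1\}^N$, and condition on $W_{\mathcal I}$ with $\|W_{\mathcal I}\|\le2\sqrt N$. The linear map $W_{\mathcal J}\mapsto W_{\mathcal I}D_zW_{\mathcal J}^\top$ has Frobenius norm $b\sqrt N$ and operator norm at most $2\sqrt N$. By (F5), except with probability $e^{-cr^2}$,
$$\|W_{\mathcal I}D_zW_{\mathcal J}^\top\|_F\le2b\sqrt N.\tag{4}$$

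There are at most $3^r(8^N+2^N)$ events of the forms (3) and (4). If $c_1$ is small, all of them hold together with (i) with positive probability. By convexity, (4) then holds for all $z\in[-1,1]^N$. Taking $z=N(q-w)$ gives
$$\|W_{\mathcal I}D_{q-w}W_{\mathcal J}^\top\|_*\le2b^{3/2}/\sqrt N=O(\sqrt r).$$
Together with (3), this proves (ii). ∎

## 4 Joint S/A Scheduling for the Leading Singular Values

**Definition 1 ($(\ell,\epsilon)$-schedule).** For $\ell\le n$, a weighted schedule is an *$(\ell,\epsilon)$-schedule* if
$$e^{-\epsilon}\sigma_j(\mathcal H)^2\le\sigma_j(\mathcal H_s)^2\le e^{\epsilon}\sigma_j(\mathcal H)^2,\qquad j=1,\dots,\ell.$$
Let $\mathcal N_\ell(n,\epsilon)$ be the least $\kappa$ such that every minimal $n$-state system has, for every $t\ge n$, an $(\ell,\epsilon)$-schedule with $\kappa_{\rm s},\kappa_{\rm a}\le\kappa$.

A joint schedule with factor $\epsilon$ in the sense of Siami and Jadbabaie (2020, Definition 3) is an $(\ell,\epsilon)$-schedule for every $\ell$. Our lower bounds therefore apply to it. Definition 1 constrains only the values, and does not require singular vectors or minimality to be preserved.

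**Theorem 1.** There is an absolute constant $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $n\ge\ell$,
$$\mathcal N_1(n,\epsilon)=1,\qquad \mathcal N_2(n,\epsilon)=2,\qquad \mathcal N_3(n,\epsilon)=O(\epsilon^{-17}),$$
and
$$\mathcal N_\ell(n,\epsilon)=\Theta\big(\min\{n/\epsilon^2,\,n^2\}\big)\quad\text{for }4\le\ell\le n.$$
All implied constants are absolute.

The bound $\mathcal N_\ell\ge\ell$ follows from rank. The upper bound for $\ell\ge4$ is known: apply (F2) with $\eta=\epsilon/2$, or (F1), first to the columns and then to the rows. The remaining claims follow from Theorems 2 and 3 below. Bounded values of $n$ are covered by adjusting the constant in the lower bound.

## 5 Weighted Joint Schedules and Their Limits

### Construction Results

**Theorem 2.** Let $0<\epsilon\le1$ and $t\ge n\ge\ell$. Every minimal $n$-state system has an $(\ell,\epsilon)$-schedule with $\kappa_{\rm s}=\kappa_{\rm a}=\ell$ if $\ell\le2$, and with $\kappa_{\rm s},\kappa_{\rm a}=O(\epsilon^{-17})$ if $\ell=3$.

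**Proof.** Write $H=\mathcal H$, and let $\eta$ be a small constant multiple of $\epsilon$. We use two elementary observations. First, if at most three rows have pairwise cosines $O(\eta)$, their singular values equal their sorted lengths up to factors $1+O(\eta)$. Second, left multiplication by $I+T$ with $\|T\|=O(\eta)$ changes singular values by factors $1+O(\eta)$.

For $\ell=1$, scale one nonzero entry of $H$.

For $\ell=2$, Lemma 3 and Lemma 4(a) give a two-row scaling that preserves $\sigma_1,\sigma_2$ up to factors $1+O(\eta)$. Applying the same step to its transpose leaves two columns as well.

For $\ell=3$, put $\mu_j=\sigma_j(H)^2$, $\tau=\sum_{j>3}\mu_j$ and $M=\eta^{-6}$. Let $v$ be a top right singular vector. If $\tau\le2\eta^{-14}\mu_3$, Lemma 2 finishes the proof.

Assume that $\tau>2\eta^{-2}M^2\mu_3$. If $\mu_2\ge M\mu_3$, we are in Case 3 below. If not, and $\mu_1\ge M\mu_2$, we are in Case 2. If both inequalities fail, we are in Case 1. In each case we construct a three-row scaling with singular values $(1+O(\eta))\sigma_j$. Then (F1) reduces it to at most six columns.

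*Case 1: $\tau>2\mu_1/\eta^2$.* Lemma 1 gives three rows with pairwise cosines at most $\eta$. Scale them to lengths $\sigma_1,\sigma_2,\sigma_3$.

*Case 2: $\min\{\tau,\mu_1\}\ge M\mu_2$.* Write the rows as $h_i=a_iv+e_i$ with $e_i\perp v$. Then
$$\sum a_i^2=\mu_1,\qquad \sum e_ie_i^\top\preceq\mu_2I,\qquad \sum\|e_i\|^2\ge\tau.$$
The rows with $a_i^2\le2(\mu_1/\tau)\|e_i\|^2$ contribute at least $\tau/2$ to the last sum. By Lemma 1, three of them have vectors $e_i$ with pairwise cosines at most $\eta$. Scale these rows so that $\|e_i\|=1$, and let $a\in\mathbb R^3$ collect their coefficients along $v$.

Put $G_0=I+aa^\top$. The Gram matrix $G$ of the three rows satisfies
$$(1-2\eta)G_0\preceq G\preceq(1+2\eta)G_0,\qquad G_{ii}\le1+\frac{2\mu_1}{\tau}\le\frac{3\mu_1}{M\mu_2}.$$
In particular, $G^{-1}\preceq2I$, and the correlations of $G^{-1}$ and $G_0^{-1}$ differ by $O(\eta)$. The off-diagonal entries of $G_0^{-1}$ are $-a_ia_j/(1+\|a\|^2)$, and their cyclic product is nonpositive. Hence $G^{-1}$ either has a correlation of size $O(\eta)$ or is frustrated. In the latter case, apply Lemma 4(b).

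In both cases, after relabeling, we have rows $h_1,h_2,h_3$ with Gram matrix $G'\preceq G$. The $(2,3)$ correlation of $G'^{-1}$ is $O(\eta)$, and its diagonal entries are $O(\eta^{-4})$.

Write $h_j=\beta_jh_1+f_j$ with $f_j\perp h_1$, for $j=2,3$. The Gram matrix of $f_2,f_3$ is the inverse of the lower $2\times2$ block of $G'^{-1}$. Thus $\cos\angle(f_2,f_3)=O(\eta)$ and $\|f_j\|^2\ge c\eta^4$. Rescale the rows so that $\|h_1\|=\sigma_1$ and $\|f_j\|=\sigma_j$. The new coefficients satisfy
$$\beta_j^2\le\frac{\mu_jG_{jj}}{c\eta^4\mu_1}=O\Big(\frac1{M\eta^4}\Big)=O(\eta^2).$$
The two observations now give the required singular values.

*Case 3: $\min\{\tau,\mu_2\}\ge M\mu_3$.* We find, possibly after a column scaling, a matrix $R$ of two scaled rows with singular values $(1+O(\eta))\sigma_1$ and $(1+O(\eta))\sigma_2$, and a third row $h$ with
$$h=R^\top\beta+f,\qquad Rf=0,\qquad f\ne0,\qquad \mu_3\|\beta\|^2=O(\eta^2)\|f\|^2.\tag{5}$$
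This suffices, because scaling $h$ so that $\|f\|=\sigma_3$ makes $\|\beta\|=O(\eta)$.

Suppose first that alternative (a) of Lemma 3 holds. By averaging, some nonzero row $h_0$ has $\sin^2\angle(h_0,v)\le(2\mu_2+\tau)/\mu_1$. If a row makes an angle of at least $\phi$ with $h_0$, use these two rows. Otherwise every nonzero row is within $\phi$ of $h_0$, and we use any pair given by (a). Since $\sin^2\phi\le4\mu_2/\mu_1$, in both cases the pair contains a row $h_1$ with
$$\sin^2\angle(h_1,v)=O\big((\mu_2+\tau)/\mu_1\big).$$

Scale the pair to obtain $R$ with singular values $\sigma_1,\sigma_2$ and with $h_1$ the longer row. Let $u_1,u_2$ be the right singular vectors of $R$. We have $\|h_1\|^2\ge\mu_1/2$ and $\langle h_1,u_2\rangle^2\le\mu_2$. It follows that $\langle v,u_2\rangle^2=O((\mu_2+\tau)/\mu_1)$, and so
$$\|Hu_2\|^2\le\mu_1\langle v,u_2\rangle^2+\mu_2=O(\mu_2+\tau).$$
Decompose every row of $H$ as $R^\top\beta+f$ with $Rf=0$. Summing over the rows gives
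$$\sum\|\beta\|^2=\frac{\|Hu_1\|^2}{\mu_1}+\frac{\|Hu_2\|^2}{\mu_2}=O\Big(1+\frac{\tau}{\mu_2}\Big),\qquad \sum\|f\|^2\ge\tau,$$
where the second bound is the Eckart–Young inequality. Some row with $f\neq0$ therefore has
$$\|\beta\|^2/\|f\|^2=O(1/\tau+1/\mu_2)=O(\eta^6/\mu_3),$$
which implies (5).

Suppose next that alternative (b) holds, so that $\mu_1<6\mu_2$. Let $h_1,h_2,h_3$ be frustrated rows, scaled to unit length. The rows of $H$ have total squared distance at least $\tau$ from their span, and total squared length at most $18\mu_2+\tau$. Hence some row $h$, scaled to unit length, has squared distance from the span at least
$$\frac{\tau}{18\mu_2+\tau}\ge\frac{M\mu_3}{19\mu_2}.$$

Since $\|h\|=\|h_1\|=1$, some column $j$ has $h_1(j)\ne0$ and $|h(j)|\le|h_1(j)|$. Amplify this column as in Lemma 4(a). Afterwards $\|h\|^2=O(\eta^{-4})$, the distance of $h$ from the span has not decreased, and two of $h_1,h_2,h_3$ have cosine at most $\eta$. Scale these two to lengths $\sigma_1,\sigma_2$ to form $R$. Then
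$$\|\beta\|^2=O(\eta^{-4}/\mu_2),\qquad \|f\|^2\ge M\mu_3/(19\mu_2),$$
and (5) follows. ∎

### Fundamental Limits

We now show that a fourth value restores the full cost. In the system below, the first three values control the total gain given to a large block with a small sign perturbation. The fourth value then forces the energy of this perturbation to be spread almost evenly over $n-3$ directions.

**Theorem 3.** There are absolute constants $\epsilon_0,c>0$ and $n_0$ with the following property. For each $n\ge n_0$, there is a stable minimal $n$-state system, with $n$ outputs and $\Theta(n^2)$ inputs, such that for all $t\ge n$ and $0<\epsilon\le\epsilon_0$, every $(4,\epsilon)$-schedule satisfies
$$\kappa_{\rm a}\ge c\min\{n/\epsilon^2,\,n^2\},\qquad \kappa_{\rm s}\ge cn.$$
This system has $\sigma_4(\mathcal H)/\sigma_1(\mathcal H)=\Theta(n^{-1/2})$. For its dual, the two bounds are interchanged.

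**Proof.** Put $r=n-3$ and $\theta=\epsilon+r^{-1/2}$. Partition the matrix of Lemma 5 as
$$L=\begin{bmatrix}l&g^\top\\ f&L'\end{bmatrix},$$
where $L'$ is $3\times3$ and invertible. Since $L$ has rank three, $l=g^\top L'^{-1}f$.

Take $W$ from Lemma 6, with the constant $K_0$ obtained in Step 2. This is not circular, because Steps 1 and 2 use only that $W$ is a sign matrix with $\|W\|\le2\sqrt N$. Let $u=\mathbf 1_r/\sqrt r$ and $v=\mathbf 1_N/\sqrt N$. For a small constant $\delta>0$ depending only on $L$, define
$$H=\begin{bmatrix}l\,uv^\top+\delta W/\sqrt{rN}&ug^\top\\ fv^\top&L'\end{bmatrix}.$$
The Schur complement of $L'$ is $\delta W/\sqrt{rN}$, so $H$ has rank $n$. Our system is $\Sigma(H)$. By Remark 1, it suffices to consider scalings $H_s$ of $H$.

Every scaling can be written as
$$H_s=(\gamma\oplus I_3)\,S\,(\zeta\oplus I_3)^\top+\delta x_1y_1\,(Z\oplus0),\qquad S=D_xLD_y,\quad Z=D_\gamma WD_\zeta.\tag{6}$$
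Here $x,y\in\mathbb R^4$ are nonnegative, and $\gamma\in\mathbb R^r$ and $\zeta\in\mathbb R^N$ are nonnegative unit vectors. The first term has the same nonzero singular values as $S$, and so has rank at most three. Also, $\|Z\|_F=1$.

The matrix $H$ itself corresponds to $S=L$, $x_1y_1=1$ and $Z=W/\sqrt{rN}$. Weyl's inequalities give
$$|\sigma_j(H)-\sigma_j(L)|\le\frac{2\delta}{\sqrt r}\ \ (j\le3),\qquad \frac{\delta\,\sigma_7(W)}{\sqrt{rN}}\le\sigma_4(H)\le\frac{\delta\,\sigma_1(W)}{\sqrt{rN}}.\tag{7}$$
With Lemma 6(i), this proves the claim about $\sigma_4/\sigma_1$. From now on, let $H_s$ come from a $(4,\epsilon)$-schedule.

*Step 1: the first three values control the gains.* We have $x_1y_1\le\|S\|/|l|$. For $\delta\le|l|/2$, equation (6) gives $\|S\|\le2\|H_s\|$, so $x_1y_1=O(1)$. By (6) and (7),
$$|\sigma_j(S)-\sigma_j(L)|=O(\theta+\delta\|Z\|),\qquad j\le3.$$
If $\delta$ and $\theta$ are small enough, Lemma 5 applies. The coordinate ratios of $x$ and of $y$ are bounded, and
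$$x_1y_1\ge1-O(\theta+\delta\|Z\|)\ge\tfrac12.\tag{8}$$

*Step 2: the perturbation cannot be hidden in the leading modes.* Let $x',y'$ be the last three coordinates of $x,y$, and put $S'=D_{x'}L'D_{y'}$. Block elimination gives
$$H_s=\begin{bmatrix}I&x_1\gamma g^\top L'^{-1}D_{x'}^{-1}\\0&I\end{bmatrix}\begin{bmatrix}\delta x_1y_1Z&0\\0&S'\end{bmatrix}\begin{bmatrix}I&0\\y_1D_{y'}^{-1}L'^{-1}f\zeta^\top&I\end{bmatrix}.$$
By Step 1, the outer factors have bounded inverses and $\sigma_3(S')\ge c$. Hence
$$\sigma_4(H_s)\ge c\min\{\delta x_1y_1\|Z\|,\ \sigma_3(S')\}\ge c\,\delta\|Z\|.$$
On the other hand, (7) gives $\sigma_4(H_s)\le4\delta/\sqrt r$. Therefore
$$r\|Z\|^2\le K_0,\tag{9}$$
where $K_0\ge1$ depends only on $L$.

This bound has three consequences. Since $\|Z\|_F=1$, we have $\kappa_{\rm s}\ge\operatorname{rank}Z\ge r/K_0$. Inequality (8) improves to $x_1y_1\ge1-O(\theta)$. Finally, the probability vector $w_j=\zeta_j^2$, which lists the squared column lengths of $Z$, satisfies $\|w\|_\infty\le K_0/r$.

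*Step 3: the fourth value flattens the spectrum of $Z$.* Weyl's inequality in (6) gives $\delta x_1y_1\sigma_7(Z)\le\sigma_4(H_s)$. Using (7) and Lemma 6(i), we obtain
$$r\,\sigma_7(Z)^2\le1+O(\theta).$$
Let $G=rZZ^\top$. All but six of its eigenvalues are at most $1+O(\theta)$, and those six are at most $K_0$ by (9). Since $\operatorname{tr}(G-I)=0$, the nuclear norm of $G-I$ is twice the sum of its positive eigenvalues. Thus
$$\|G-I\|_*\le12K_0+O(\theta r)=O(\theta r).\tag{10}$$

*Step 4: a flat spectrum needs many columns.* We have $G_{ii}=r\gamma_i^2$, and $\sum_i|G_{ii}-1|\le\|G-I\|_*$. For small $\theta$, at least $r/2$ indices therefore satisfy $r\gamma_i^2\ge1/2$. Choose disjoint sets $\mathcal I,\mathcal J$ of $\lfloor r/4\rfloor$ such indices. The corresponding block of $G-I$ is
$$r\,D_{\gamma_{\mathcal I}}\,W_{\mathcal I}D_wW_{\mathcal J}^\top\,D_{\gamma_{\mathcal J}}.$$
By (10), $\|W_{\mathcal I}D_wW_{\mathcal J}^\top\|_*=O(\theta r)$. The vector $w$ has at most $\kappa_{\rm a}$ nonzero entries, so Lemma 6(ii) yields
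$$c\,r^{3/2}\kappa_{\rm a}^{-1/2}\le O(\theta r)+O(\sqrt r)=O(\theta r).$$
Hence $\kappa_{\rm a}\ge cr/\theta^2\ge c\min\{n/\epsilon^2,n^2\}$. Passing to the dual system transposes the Hankel matrix. ∎

**Remark 2.** The repeated poles of $\Sigma(H)$ are not essential. Fix $n$, $t$ and $\epsilon\le\epsilon_0/2$. The Hankel matrix of $\Sigma(H)$ has no zero entries, so a small change of $(A,B,C)$ changes each entry by a small relative amount, at most $\nu$. Every scaling $\mathcal H_s$ then moves by at most $\nu\|\mathcal H_s\|_F\le\nu\sqrt n\,\|\mathcal H_s\|$. For small $\nu$, a $(4,\epsilon)$-schedule of the perturbed system is thus a $(4,2\epsilon)$-schedule of $\Sigma(H)$. The lower bound therefore holds, with a smaller constant, on an open set of systems.

### Tradeoffs

Let $d_{\rm a}=\kappa_{\rm a}/t$ be the average number of active actuators. For $n^{-1/2}\le\epsilon\le\epsilon_0$, Theorem 3 gives $d_{\rm a}t=\Omega(n/\epsilon^2)$. This is the tradeoff between sparsity, horizon and accuracy achieved by Siami and Jadbabaie (2020). No increase in the sensor budget relaxes it.

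The decay $\sigma_4/\sigma_1=\Theta(n^{-1/2})$ in Theorem 3 is the mildest that can force a linear budget. To see this, put $\chi=\sigma_1/\sigma_4$ and let $\eta$ be a small multiple of $\epsilon$. If $\|\mathcal H\|_F^2>3\sigma_1^2/\eta^2$, then Lemma 1 and (F1) give a $(4,\epsilon)$-schedule with four rows and at most ten columns. Otherwise, Lemma 2 gives one with $O(\chi^2/\epsilon^5)$ activations. For fixed $\epsilon$, a cost of order $n$ therefore requires $\chi=\Omega(\sqrt n)$.

### The Role of Separation

A design that approximates each Gramian separately needs at least $n$ activations of each kind, by rank. One could instead keep the system fully sensed and choose the actuator gains directly for the leading Hankel singular values. The threshold then drops from four to three.

**Theorem 4.** Require all sensor gains to equal one, and let $t\ge n$.

(i) For every minimal system with $n\ge2$, three actuator activations suffice to reproduce $\sigma_1$ and $\sigma_2$ exactly.

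(ii) For $n\ge3$ and $\epsilon\le1/5$, every $(3,\epsilon)$-schedule of $\Sigma(I_n+\mathbf 1\mathbf 1^\top)$ has $\kappa_{\rm a}\ge(n-1)/14$.

**Proof.** (i) Apply Lemma 3 to $\mathcal H^\top$. In alternative (a), two columns suffice. In alternative (b), let $G$ be the frustrated Gram matrix of three columns. Frustration makes the equations $z_iz_j=-G_{ij}$, $i\ne j$, solvable over the reals. Then $D=G+zz^\top$ is diagonal and positive, and the two largest eigenvalues of $D^{-1/2}GD^{-1/2}$ both equal one. Shrinking two of the three gains to zero moves $\sigma_2/\sigma_1$ continuously from one to zero. Stop at the required ratio and rescale.

(ii) The target squared singular values are $(n+1)^2,1,1$. Let $w_1\ge w_2\ge\cdots$ be the squared column gains. The scheduled squared singular values $\nu_j$ are the eigenvalues of $D_w+(n+2)\sqrt w\sqrt w^\top$. Interlacing gives $\nu_2\ge w_2\ge\nu_3>0$. Also, $\nu_2$ is at least the determinant of the leading $2\times2$ block divided by its trace:
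$$\nu_2\ge\frac{(2n+5)\,w_1w_2}{(n+3)(w_1+w_2)}.$$
If $w_1\ge9w_2$, this gives $\nu_2/\nu_3\ge1.65>e^{2\epsilon}$, a contradiction. Hence $w_1<9w_2\le9e^\epsilon$. Taking the trace,
$$e^{-\epsilon}(n+1)^2\le(n+3)\sum_jw_j\le9e^\epsilon(n+3)\,\kappa_{\rm a},$$
and the bound follows. ∎

## 6 A Numerical Example

**Example 1.** Consider the system of Theorem 4(ii) with $n=999$. A closely related matrix was used by Deshpande and Rademacher (2010) for lower bounds on row subset selection. The three leading normalized Hankel singular values are $1000,1,1$.

Activate sensors $1,3,4$ and actuators $2,3,4$ once each. Give sensor 1 and actuator 2 the normalized gain $\sqrt{1000}$, and give the others gain one. The scheduled matrix is
$$\begin{bmatrix}1000&\sqrt{1000}&\sqrt{1000}\\ \sqrt{1000}&2&1\\ \sqrt{1000}&1&2\end{bmatrix}.$$
Its singular values are $1$ and the roots of $z^2-1003z+1000$, which are approximately $1002.002$ and $0.998$.

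| Design | Accuracy for three values | Actuator activations |
|---|---|---|
| Separate Gramian approximation | any finite $\epsilon$ | at least 999 |
| Fully sensed with unit gains | $\epsilon=0.2$ | at least 72 |
| Joint | $\epsilon=0.005$ | 3 |

## 7 Concluding Remarks

We determined how many leading Hankel singular values a weighted joint schedule can always preserve with a total budget independent of the state dimension. The answer is three. From the fourth value on, and for small $\epsilon$, the worst-case budget is $\Theta(\min\{n/\epsilon^2,n^2\})$, so separate sparsification of the two Gramians is optimal up to a constant.

We did not optimize the exponent $17$, and the true dependence on $\epsilon$ for three values remains open. Our constructions may use large gains, and our hard systems have many inputs and outputs. The thresholds for bounded gains, and for a bounded number of inputs and outputs, are not settled here.
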